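# Ranking Under Monotone Constant-Sum-Plus Payoffs: A Proof in Four Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a coevolutionary algorithm, the order of two individuals can depend on who else is in the population. Luke and Wiegand (2003) showed that this cannot happen in a single, fully mixed population whose payoff matrix is monotone, weakly transitive and constant-sum-plus: any two genotypes that are present are ranked by the result of their own contest. Their proof uses two lemmas and six cases. We replace these with one cycle of four strict inequalities. The argument does not use weak transitivity, which becomes a corollary. We then recover the equivalence with a traditional evolutionary algorithm under rank-based selection, and give the exact condition for a fully mixed population to rank its members in a fixed order.

## 1 INTRODUCTION

A traditional evolutionary algorithm (EA) scores each genotype with a fixed function. A coevolutionary algorithm (CEA) scores it by playing it against a population that changes in every generation. If selection looks only at ranks, the two algorithms may nonetheless behave identically, because the scores are free to move as long as their order stays put.

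Luke and Wiegand (2003) asked which games have this property. Their paper culminates in their Theorem 5, which gives conditions on the payoffs under which the winner of a direct contest has the higher fitness in every population containing both players. That theorem is our subject.

The difficulty lies in showing that the better of two players does at least as well against any third. The existing arguments known to us begin by locating the third player relative to the other two. We show that this step can be skipped: if the desired inequality fails, the four payoffs involving the third player increase strictly around a cycle.

We first review the earlier arguments, then set out the model and definitions. Next we prove the theorem, using nothing but those definitions. We finish with its consequences and a converse.

## 2 TYPES OF EARLIER ARGUMENTS

Luke and Wiegand (2003) compare the fitnesses of genotypes $i$ and $j$ one opponent $k$ at a time, and we keep this device. They use weak transitivity to list the possible positions of $k$, finding three when $i$ beats $j$ and three more when they tie. One case needs a lemma comparing payoffs with half the constant sum, and two need a lemma about maxima.

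The opponent-by-opponent inequality has a longer history in the theory of stochastic choice. When payoffs are winning probabilities, monotonicity is called *strong stochastic transitivity* and the inequality is called *weak substitutability*. Their equivalence goes back to Davidson and Marschak (1958) and Block and Marschak (1960). Tversky and Russo (1969) treat a strict version, and Ryan (2016) gives a modern account of the associated utility scales. As we remember the early proofs, whose texts we have not rechecked, they argue directly or by contradiction, dividing into cases according to which winning probabilities exceed one half. Aldous and Kolesnik (2018, Appendix A) take another route for finitely many players: they sort the players by induction and then read off the inequality.

Neither the inequality nor the two instances of monotonicity that yield it are therefore new. Our contribution is to arrange those instances into a single cycle. This removes the division into cases on the third player, the comparison of its payoffs with a midpoint, and the sorting. The same cycle serves for wins and for ties.

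## 3 THE COEVOLUTIONARY MODEL

We use Luke and Wiegand's model. The genotypes are numbered $1,2,\dots$ and may be finite or countably infinite in number. The real number $A_{ij}$ is the payoff to $i$ when it plays $j$. A population is a vector $\vec x$ of non-negative proportions summing to 1. Under full mixing, the subjective fitness, or *utility*, of $i$ is

$$u_i=\sum_k A_{ik}x_k .$$

As in the original model, we admit only populations for which these sums converge. This includes every population with finitely many non-zero proportions. Genotype $i$ is *present* if $x_i>0$.

A generation consists of selection followed by variation. Selection is *non-parametric*: it depends only on $\vec x$ and on the fitness order, ties included, of the genotypes present.

## 4 PRELIMINARIES

We say that $i$ *beats* $j$ if $A_{ij}>A_{ji}$, and that they *tie* if $A_{ij}=A_{ji}$. The following three properties are from Luke and Wiegand (2003).

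**Definition 1** *The matrix $A$ is **monotone** if, for all distinct $i,j,k$,*

$$A_{ij}\ge A_{ji}\ \wedge\ A_{jk}\ge A_{kj}\ \longrightarrow\ A_{ik}\ge\max(A_{ij},A_{jk}).$$

The original definition also imposes this on triples with repeated indices, so every matrix that is monotone in the original sense is monotone in ours.

**Definition 2** *The matrix $A$ is **constant-sum-plus** if there is a constant $C$ such that, for all distinct $i,j$:*

*(a) $A_{ij}+A_{ji}=C$;*

*(b) if $i$ and $j$ tie, then $A_{ii}=A_{jj}=C/2$, so that $A_{ii}=A_{ij}=A_{ji}=A_{jj}$;*

*(c) if $i$ beats $j$, then $A_{ii}\ge A_{ji}$ and $A_{ij}\ge A_{jj}$, and at least one of these is strict.*

**Definition 3** *The matrix $A$ is **weakly transitive** if, for all distinct $i,j,k$, the inequalities $A_{ij}\ge A_{ji}$ and $A_{jk}\ge A_{kj}$ imply $A_{ik}\ge A_{ki}$, with equality exactly when both premises are equalities.*

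## 5 GUARANTEEING THE RANKING

The following is Luke and Wiegand's Theorem 5, with the hypothesis of weak transitivity removed.

**Theorem 1** *Let $A$ be monotone and constant-sum-plus, and let $i$ and $j$ be present in the population. Then $u_i>u_j$ if and only if $A_{ij}>A_{ji}$, and $u_i=u_j$ if and only if $A_{ij}=A_{ji}$.*

**Proof** We must show that $u_i-u_j$ has the same sign as $A_{ij}-A_{ji}$, so we may assume that $i\ne j$ and $A_{ij}\ge A_{ji}$. We claim that no term of

$$u_i-u_j=\sum_k (A_{ik}-A_{jk})\,x_k \tag{1}$$

is negative. For $k=i$ and $k=j$, this is Definition 2(b,c). For any other $k$, a negative term would give the impossible cycle

$$A_{ik}\;<\;A_{jk}\;<\;A_{kj}\;<\;A_{ki}\;<\;A_{ik}. \tag{2}$$

The first inequality holds because the term is negative. The second holds because otherwise monotonicity at $(i,j,k)$ would give $A_{ik}\ge A_{jk}$, contrary to the first. The third is the first subtracted from $C$. The fourth holds because otherwise monotonicity at $(k,i,j)$ would give $A_{kj}\ge A_{ki}$, contrary to the third.

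Hence $u_i\ge u_j$. If $i$ and $j$ tie, exchanging them gives $u_i=u_j$. If $i$ beats $j$, then Definition 2(c) and $x_i,x_j>0$ make one term of (1) positive, so $u_i>u_j$. ∎

The theorem is now fully proved, and everything below is a consequence or a complement. We start with the hypothesis that was removed.

**Corollary 1** *Every monotone, constant-sum-plus matrix is weakly transitive.*

**Proof** Take a population consisting of $i,j,k$ in equal shares. By Theorem 1, their contests are decided by the order of the three real numbers $u_i,u_j,u_k$. ∎

### 5.1 DYNAMICAL EQUIVALENCE

To obtain a traditional EA we need a fixed fitness function. The textbook construction of a utility for a countable ordering supplies one.

**Corollary 2** *Let $A$ be monotone and constant-sum-plus, and put*

$$f_i=\sum_{k\,:\ i\text{ beats }k}2^{-k}.$$

*In every population, $f$ and $\vec u$ order the genotypes present identically. From the same initial population, the CEA of Section 3 therefore has the same dynamics as the EA with fitness $f$ and the same selection and variation operators.*

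**Proof** If $i$ beats or ties $j$, then by Corollary 1 it beats every genotype that $j$ beats, so $f_i\ge f_j$. A tie thus gives $f_i=f_j$. If $i$ beats $j$, then $f_i$ also contains the term $2^{-j}$, which $f_j$ lacks, so $f_i>f_j$. By Theorem 1, $f$ and $\vec u$ order the genotypes present in the same way. Selection sees fitness only through that order, so the two algorithms take the same step from every population. ∎

## 6 BEYOND CONSTANT SUMS

Equation (1) also determines exactly when an arbitrary payoff matrix produces a fixed ranking. We state Luke and Wiegand's two notions of objectivity for a real function $f$ on genotypes. This loses nothing, since the construction in Corollary 2 represents any ranking of a countable set by such a function.

**Definition 4** *The function $f$ is an **objective measure** for $A$ if $u_i-u_j$ has the same sign as $f_i-f_j$ for all $i,j$ and all populations. It is an **existentially objective measure** if this holds whenever $i$ and $j$ are both present.*

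**Theorem 2** *Let $A$ be any real payoff matrix.*

*(i) $f$ is an objective measure if and only if $A_{ik}-A_{jk}$ has the same sign as $f_i-f_j$ for all $i,j,k$.*

*(ii) $f$ is an existentially objective measure if and only if, whenever $f_i\ge f_j$, we have $A_{ik}\ge A_{jk}$ for all $k$, with strict inequality for at least one $k\in\{i,j\}$ when $f_i>f_j$.*

**Proof** In both parts, sufficiency follows term by term from (1). When $f_i=f_j$ in (ii), apply the condition in both orders.

For necessity, write $\vec e_k$ for the population containing only $k$. In (i), take $\vec x=\vec e_k$. In (ii), let $i\neq j$ and $f_i\ge f_j$, and put $d_k=A_{ik}-A_{jk}$. For $0<\varepsilon\le\frac12$, the population $\varepsilon\vec e_i+\varepsilon\vec e_j+(1-2\varepsilon)\vec e_k$ contains both $i$ and $j$. Therefore

$$\varepsilon(d_i+d_j)+(1-2\varepsilon)d_k\ge0,$$

strictly if $f_i>f_j$. Letting $\varepsilon\to0$ gives $d_k\ge0$. If $f_i>f_j$, taking $\varepsilon=\frac12$ gives $d_i+d_j>0$. ∎

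Part (i) is essentially Luke and Wiegand's Theorem 1, with their argument. Part (ii) contains the necessary conditions of their Theorem 4, and completes them to the necessary and sufficient condition left open in their Section 7. It also shows that the monotonicity assumed in Theorem 1 cannot be weakened.

**Corollary 3** *A constant-sum-plus matrix has an existentially objective measure if and only if it is monotone in the sense of Definition 1.*

**Proof** Corollary 2 gives sufficiency. Conversely, let $f$ be such a measure, and let $i,j,k$ be distinct with $A_{ij}\ge A_{ji}$ and $A_{jk}\ge A_{kj}$. In the population $\frac12(\vec e_i+\vec e_j)$, Definition 2(b,c) gives $u_i\ge u_j$, so $f_i\ge f_j$. Likewise $f_j\ge f_k$. Theorem 2(ii) now gives $A_{ik}\ge A_{jk}$ and $A_{ji}\ge A_{ki}$. Subtracting the latter from $C$ gives $A_{ik}\ge A_{ij}$. ∎

## 7 CONCLUSIONS AND FUTURE WORK

We have proved Luke and Wiegand's ranking theorem from one sum and one cycle of inequalities. The proof covers ties, the relaxed diagonal of a constant-sum-plus matrix, and countably many genotypes. Weak transitivity is a redundant hypothesis, and among constant-sum-plus matrices, monotonicity on distinct triples is exactly what the conclusion requires.

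All of these results concern a single population with full mixing. Equation (1) relies on both genotypes meeting the same opponents with the same weights. A natural next question is how far the ranking can stray when each individual instead meets its own random sample of opponents.
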